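# A rank condition on the Moreau-Yosida regularization and the complexity of nonsmooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a finite convex function on $\mathbb R^n$ with proximal mapping $p$. We study the condition $\operatorname{rank}\nabla p(u)+\dim\partial f(p(u))=n$. It holds almost everywhere for every piecewise $C^2$ convex function, with no constraint qualification, and for much larger classes. We construct a deterministic method that uses only function values and single subgradients. If the condition holds almost everywhere, then for almost every $c$ for which $f(x)-c^Tx$ has a minimizer, the method reaches accuracy $\varepsilon$ within $(7(n+2)^3+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ oracle calls as $\varepsilon\to0$. Thus it converges superlinearly with every call counted. No method achieves this with a constant smaller than $n$. Without the condition, order $\log(1/\varepsilon)$ calls can be necessary for a set of vectors $c$ of positive measure.

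**Key words.** Moreau-Yosida regularization – superlinear convergence – oracle complexity – cutting planes – $VU$-decomposition

## 1. Introduction

We study the problems

$$\min f_c(x),\qquad f_c(x)=f(x)-c^Tx, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex. The vector $c$ is called a *tilt*. A method sees $f_c$ only through an oracle that returns the value and one arbitrary subgradient at a given point. Let $N(\varepsilon)$ be the number of calls up to and including the first one at a point where $f_c\le\min f_c+\varepsilon$.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Given a symmetric positive definite matrix $M$, the Moreau-Yosida regularization of $f$ is

$$F(u)=\min_x\{f(x)+\tfrac12(x-u)^TM(x-u)\}. \tag{2}$$

The minimizer $p(u)$ and the gradient

$$G(u)=\nabla F(u)=M(u-p(u))\in\partial f(p(u)) \tag{3}$$

are Lipschitz functions of $u$. Problem (1) has a solution exactly when $c$ is in the range of $G$.

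For fixed $n$, the worst-case complexity of convex minimization is of order $\log(1/\varepsilon)$ [18]. Second-order properties of $F$ have been studied largely in the hope of beating this linear rate. Mifflin, Qi and Sun [15] proved that $G$ is piecewise smooth when $f$ is piecewise $C^2$ and satisfies a constraint qualification. They saw this as a step toward better than linearly convergent algorithms and toward the case of a general convex function. There are two obstacles. A general convex function has no pieces. Also, each evaluation of $G$ is itself a nonsmooth minimization, so a fast iteration for $F$ does not bound $N(\varepsilon)$.

Superlinear convergence in one variable is due to Lemaréchal and Mifflin [10]. In several variables, the $VU$-algorithm [16], based on [11], gives superlinear convergence of serious steps under smoothness assumptions. Lewis and Wylie [13] and Gebken and Ulbrich [7] count all calls, but they use Hessians and treat certain finite max-type functions. Charisopoulos and Davis [3] treat sharp semismooth problems with known optimal value. For unknown pieces with Lipschitz gradients, Lin and Zhang [14] obtain linear rates.

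Our starting point is formula (30) of [15] for the Jacobians of the smooth selections of $p$. It shows that the rank of such a Jacobian is the codimension of the affine hull of the gradients involved. This count can be stated without pieces:

$$\operatorname{rank}\nabla p(u)+\dim\partial f(p(u))=n. \tag{4}$$

We prove that if (4) holds for almost every $u$, then a single method achieves

$$N(\varepsilon)=O\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$$

for almost every tilt for which (1) has a solution (Theorem 2 and Corollary 1). The method is given nothing but $n$ and the oracle. The same bound holds without tilting for every convex function with a sharp minimum (Corollary 2). The order is optimal, and (4) cannot be dropped (Theorem 3). These bounds are asymptotic and concern oracle calls, not arithmetic.

To see the idea, let $f(y)=\max\{y_2+y_1^2,\,-y_2+3y_1^2\}$. Then $f(y)=\frac12s_1y_1+s_2y_2$ for all $y$ and all $s\in\partial f(y)$. We show that (4) forces an approximate identity of this kind at almost every tilt:

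$$f_c(y)-f_c(x^*)\approx s^T\Lambda(y-x^*),\qquad s\in\partial f_c(y).$$

Here $x^*$ is the minimizer, and $\Lambda$ is symmetric with eigenvalues in $\{\frac12,1\}$. The identity is linear in the unknowns $\Lambda$, $\Lambda x^*$ and $f_c(x^*)$. A suitable call therefore confines them to a thin slab, whereas an ordinary cut gives only a halfspace.

Several ingredients are borrowed. Jacobson and Oksman [9] used Euler's identity, with scalar $\Lambda$, in smooth minimization. Choosing the most optimistic consistent model is standard for linear bandits [4]. The estimates over scales in Section 3 follow Marcinkiewicz, Stein and Dorronsoro [5,19]. Related structure theorems are those of Alberti [1] on singular sets of convex functions and of Bolte, Daniilidis and Lewis [2] on generic semialgebraic problems.

## 2. The rank condition

Below, $C$ denotes a positive constant that may change from line to line. For $x\in\mathbb R^n$, let $V(x)$ be the subspace parallel to the affine hull of $\partial f(x)$, and let $U(x)=V(x)^\perp$. For a subspace $U$ with $V=U^\perp$, we write $P_U,P_V$ for the orthogonal projectors, $h_U=P_Uh$, $h_V=P_Vh$ and

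$$\nu(h)=\|h_V\|+\|h_U\|^2 .$$

**Definition 1.** *Rank Condition (RC): RC holds at $u$ if $p$ is differentiable at $u$ and (4) is satisfied.*

The fibre $p^{-1}(x)$ is the convex set $x+M^{-1}\partial f(x)$. Hence $\ker\nabla p(u)\supseteq M^{-1}V(p(u))$ wherever $p$ is differentiable, and RC says that equality holds. A sufficient condition is the following bound, used by Lemaréchal and Sagastizábal [12] in their closely related analysis of $\nabla p$:

$$f(x+h)\le f(x)+f'(x;h)+O(\|h\|^2)\quad\text{as }h\to0. \tag{5}$$

**Lemma 1.** *(a) If $p$ is differentiable at $u$ and (5) holds at $x=p(u)$, then RC holds at $u$.*

*(b) RC holds almost everywhere if the convex function $f$ is of one of the following types:*

1. *a continuous selection of finitely many functions with locally Lipschitz gradients;*
2. *$g\circ\Phi$, where $\Phi$ has a locally Lipschitz derivative and $g$ is finite, convex and satisfies (5) everywhere;*
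3. *semialgebraic.*

*Proof.* (a) Let $c=G(u)$ and $U=U(x)$. Take $s\in\partial f(x+h)$, a unit vector $w\in U$ and $\delta=\|h\|>0$. All elements of $\partial f(x)$ have the same $U$-component, so

$$\delta s^Tw\le f(x+h+\delta w)-f(x+h)\le f'(x;h+\delta w)-f'(x;h)+O(\delta^2)=\delta c^Tw+O(\delta^2).$$

Thus $\|(s-c)_U\|=O(\|h\|)$, and this is also true for $h=0$. If $\nabla p(u)z=0$, then $p(u+\tau z)=x+o(\tau)$ and $G(u+\tau z)=c+\tau Mz+o(\tau)$. Hence $(Mz)_U=0$, as required.

(b) By Rademacher's theorem, for the first two types it suffices to verify (5). For the first, each $f(x+h)$ with $h$ small is the value of a piece whose gradient at $x$ lies in $\partial f(x)$; see [15, Lemma 1 and the proof of Lemma 2]. Expanding that piece gives (5). For the second, apply (5) for $g$ to $f(x+h)=g(\Phi(x)+\nabla\Phi(x)h)+O(\|h\|^2)$.

For the third type, $p$ is semialgebraic. It is therefore $C^1$ with locally constant rank outside a closed null set. There the constant rank theorem shows that the fibre through $u$ has dimension $n-\operatorname{rank}\nabla p(u)$. □

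In the second type, $g$ may be a polyhedral function, the Euclidean norm, the largest eigenvalue, or a sum of such functions.

**Definition 2.** *$VU$-growth: A tilt $c$ has $VU$-growth if there are a point $x$, a subspace $U$ and a constant $L\ge1$ such that*

$$L^{-1}\nu(h)\le f_c(x+h)-f_c(x)\le L\,\nu(h)\quad\text{for }\|h\|\le1. \tag{6}$$

In this case $x=x(c)$ is the unique minimizer of $f_c$, and $U=\{h:f_c'(x;h)=0\}$. Moreover,

$$\|s_U\|\le4L\sqrt t,\quad\|s_V\|\le2L\qquad\text{if }s\in\partial f_c(x+h),\ \ \nu(h)\le t\le\tfrac1{16}. \tag{7}$$

To see this, apply the subgradient inequality to steps of length $\sqrt t$ in $U$ and of length $t$ in $V$.

**Lemma 2.** *Outside a null set of tilts, if $c=G(u)$ and RC holds at $u$, then $c$ has $VU$-growth.*

*Proof.* We use two published results.

- For almost every $c$, any minimizer $x$ of $f_c$ has $c$ in the relative interior of $\partial f(x)$ [6].
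- A maximal monotone operator is single-valued and differentiable at almost every interior point of its domain [17].

Apply the second to $\partial f^*$, where $f^*$ is the conjugate. The boundary of $\operatorname{dom}f^*$ is null. So, with $x=p(u)$, we may assume that

$$\emptyset\ne\partial f^*(c+\xi)\subseteq\{y:\|y-x-Q\xi\|\le o(\|\xi\|)\}$$

for small $\xi$, where $\xi^TQ\xi\ge0$ for all $\xi$.

Put $U=U(x)$ and $\Delta(y)=f_c(y)-f_c(x)$. The first result gives $\Delta(x+h)\ge\|h_V\|/C$. We also have $f^*(c+\xi)\le f^*(c)+x^T\xi+C\|\xi\|^2$ for small $\xi$. Fenchel's inequality, with $\xi$ a small fixed multiple of $h$, then gives $\Delta(x+h)\ge\|h\|^2/C$ for $\|h\|\le1$. This proves the lower bound in (6).

For $y\in\partial f^*(c+\xi)$ we have

$$\|(y-x)_V\|/C\le\Delta(y)\le\xi^T(y-x)\le C\|\xi\|^2, \tag{8}$$

so the range of $Q$ lies in $U$. From $p(y+M^{-1}(c+\xi))=y$ we obtain $Q=\nabla p(u)(Q+M^{-1})$. The last factor is invertible, so RC implies that the range of $Q$ equals $U$.

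Let $w_1,\dots,w_m$ be an orthonormal basis of $U$. By (8), for small $r$ there are points $x\pm rw_l+o(r)$ at which $\Delta\le Cr^2$. On their convex hull, $\Delta(y)\le Cr^2$ and $\|(y-x)_V\|\le Cr^2$, while the vectors $(y-x)_U$ cover the ball of radius $r/(2\sqrt n)$ in $U$. Since $f$ is locally Lipschitz, the upper bound in (6) follows. □

## 3. An approximate Euler identity

For a tilt with $VU$-growth and minimizer $x$, put $\Lambda^*=\frac12P_U+P_V$ and

$$\beta_j=e^{j}\sup\left\{\left|f_c(x+h)-f_c(x)-s^T\Lambda^*h\right|:\ \nu(h)\le e^{-j},\ s\in\partial f_c(x+h)\right\}. \tag{9}$$

We will show that $\beta_j$ is small at most scales $j$. We first parametrize the minimizers.

**Lemma 3.** *The tilts with $VU$-growth form a countable union of sets $\mathcal C$ of the following kind. On $\mathcal C$, the numbers $L$ and $m=\dim U$ are fixed. There are an $m$-dimensional subspace $U_0$, with projector $\pi$ and $V_0=U_0^\perp$, and compactly supported maps $\gamma_0:U_0\to V_0$ and $\ell:U_0\to\mathbb R$ with Lipschitz derivatives. With $\gamma(a)=a+\gamma_0(a)$, they satisfy:*

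*(a) The set $A=\{\pi x(c):c\in\mathcal C\}$ is compact. For $c\in\mathcal C$, $x=x(c)$ and $a=\pi x$,*

$$\gamma(a)=x,\quad\ell(a)=f(x),\quad\nabla\gamma(a)=T,\quad\nabla\ell(a)=c^TT, \tag{10}$$

*where $T=(\pi|_U)^{-1}:U_0\to U$ and $\|T\|\le2$.*

*(b) If $m\ge1$ and $A_0\subseteq A$ is null in $U_0$, then $\{c\in\mathcal C:\pi x(c)\in A_0\}$ is null in $\mathbb R^n$.*

*Proof.* Fix integers $L$ and $m$. The triples $(c,x,P_U)$ that satisfy (6), $\dim U=m$ and $\|c\|,\|x\|\le L$ form a compact set. Cover it by finitely many compact subsets of diameter at most $\epsilon_0\le1/(2L)$, where $\epsilon_0$ is small in terms of $L$. Let $\mathcal C$ consist of the tilts in one such subset.

Take two of its triples, unprimed and primed. Put $h=x'-x$ and take components relative to $U$. Since $c'-c\in\partial f_c(x')$, (6) and (7) give

$$L^{-1}\nu(h)\le(c'-c)^Th\le\epsilon_0\nu(h)+4L\sqrt{\nu(h)}\,\|h_U\|.$$

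Hence $\nu(h)\le64L^4\|h\|^2$. By (6) at $x'$, we have $c'+v/L\in\partial f(x')$ for every $v\in V'$ with $\|v\|\le1$. Applying (7) to these subgradients bounds both $P_U(c'-c)$ and $P_UP_{V'}$. Since $\dim U=\dim U'$, we obtain

$$\|h_V\|+|f(x')-f(x)-c^Th|\le C\|h\|^2,\qquad\|P_U(c'-c)\|+\|P_U-P_{U'}\|\le C\|h\|, \tag{11}$$

with $C$ depending only on $L$.

Let $U_0$ be the subspace of one triple. Then $\|T\|\le2$, and $T$ is a Lipschitz function of $P_U$. Also $h-T\pi h=h_V-T\pi h_V=O(\|h\|^2)$, so $\|h\|\le4\|\pi h\|$ if $\epsilon_0$ is small enough. By (11), the data (10) are well defined on $A$, the prescribed derivatives are Lipschitz, and the first-order Taylor remainders are $O(\|a'-a\|^2)$. Under these conditions Whitney's theorem [19, Ch. VI] gives an extension with Lipschitz derivative. We extend the $V_0$-component of $\gamma$ and the function $\ell$, and multiply by a cutoff. This proves (a).

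By (11), the tilts for which $\pi x(c)$ lies in a set of diameter $\delta$ are contained in a set of volume at most $C\delta^m$. This proves (b). □

The next theorem is the main structural result.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and let $q=2n+2$. For almost every tilt with $VU$-growth, and for every such tilt with $U=\{0\}$,*

$$\sum_{j\ge2}\frac{\beta_j^{\,q}}{\log j}<\infty. \tag{12}$$

*Proof.* Fix a set $\mathcal C$ from Lemma 3. Put $K=6+4\operatorname{Lip}(\nabla\gamma)$. At scale $j\ge2$ write $t=e^{-j}$, $r=\sqrt t$ and $\eta=j^{-2}$. Zero-dimensional spaces carry counting measure. Steps 1–3 establish three properties of almost every $a^*\in A$. When $m=0$ they hold at the single point of $A$. By Lemma 3(b), it then suffices to deduce (12) from them.

*Step 1: the parametrization is nearly quadratic.* For $\Gamma=(\gamma_0,\ell)$ let

$$\tau(a,h)=(\nabla\Gamma(a+h)+\nabla\Gamma(a))h-2(\Gamma(a+h)-\Gamma(a)),\qquad\omega_j=t^{-1}\max_{\|h\|\le Kr}\|\tau(a^*,h)\|.$$

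For fixed $h$, the map $\Gamma\mapsto\tau(\cdot,h)$ has Fourier multiplier $\mathrm i\theta(e^{\mathrm i\theta}+1)-2(e^{\mathrm i\theta}-1)$, where $\theta=\xi^Th$. Its modulus is at most $C\min\{|\theta|^3,|\theta|\}$. Plancherel's theorem gives

$$\iint\frac{\|\tau(a,h)\|^2}{\|h\|^{m+4}}\,dh\,da\le C\int\|\xi\|^4\|\hat\Gamma(\xi)\|^2\,d\xi<\infty .$$

On the ball of radius $2Kr$, the function $\tau(a^*,\cdot)$ is $Cr$-Lipschitz and vanishes at $0$. So $\omega_j\le C$, and $\|\tau\|\ge\omega_jt/2$ on a sub-ball of radius $\omega_jr/C$. Therefore

$$\omega_j^{m+2}\le Cr^{-m-4}\int_{\|h\|\le2Kr}\|\tau(a^*,h)\|^2dh.$$

Summing over $j$ shows that, for almost every $a^*$,

$$\sum_j\omega_j^{m+2}<\infty. \tag{13}$$

*Step 2: the holes of $A$ are small.* For $k=1,2,\dots$, let $A_k$ be the closed set of $a\in A$ such that $A$ fills at least half of every ball about $a$ of radius at most $1/k$. By the density theorem, these sets cover almost all of $A$. Marcinkiewicz's theorem [19, Ch. I, §2.3] states that

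$$\int_{\|h\|\le1}\operatorname{dist}(a^*+h,A_k)\,\|h\|^{-m-1}dh<\infty$$

for almost every $a^*\in A_k$. Fix such $a^*$ and $k$, and let $\zeta_j=r^{-1}\max_{\|h\|\le Kr}\operatorname{dist}(a^*+h,A_k)\le K$. The distance is 1-Lipschitz, so the argument of Step 1 gives

$$\sum_j\zeta_j^{m+1}<\infty. \tag{14}$$

*Step 3: transversal homogeneity on average.* For $a\in U_0$ and $z\in V_0$ define

$$\psi(a,z)=f(\gamma(a)+z)-\ell(a),\qquad\chi_j(a,z)=t^{-1}\big(\eta\,\psi(a,z/\eta)-\psi(a,z)\big).$$

If $a\in A$, then $\psi(a,0)=0$, and $\chi_j(a,\cdot)\ge0$ by convexity. Let $\kappa_j(a)$ be the mean of $\chi_j(a,\cdot)$ over $\|z\|\le2Kt$. Then $\kappa_j(a)=\phi_a(j^2e^{-j})-\phi_a(e^{-j})$, where $\phi_a(\sigma)$ is the mean of $\psi(a,\sigma w)/\sigma$ over $\{w\in V_0:\|w\|\le2K\}$.

The functions $\phi_a$, $a\in A$, are nondecreasing and uniformly bounded on $(0,1]$. A number $e^{-l}$ with $l\ge0$ lies in $[e^{-j},j^2e^{-j}]$ only if $l\le j\le l+C\log(l+2)$. Hence $\sum_j\kappa_j(a)/\log j\le C$ on $A$. Put

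$$\bar\kappa_j=r^{-m}\int_{A\cap\{\|a-a^*\|\le2Kr\}}\kappa_j(a)\,da .$$

By Fubini's theorem, $\int_A\bar\kappa_j\,da^*\le C\int_A\kappa_j\,da$. So, for almost every $a^*\in A$,

$$\sum_j\bar\kappa_j/\log j<\infty. \tag{15}$$

*Step 4: a uniform estimate.* Let $c\in\mathcal C$ be such that $a^*=\pi x(c)$ satisfies (13)–(15). Translate, subtract an affine function from $f$, and subtract its composition with $\gamma$ from $\ell$, so that $x(c)=0$, $c=0$ and $f(0)=0$. This preserves (13)–(15). Now $a^*=0$ and

$$\gamma(a)=Ta+O(\|a\|^2),\qquad\nabla\gamma(a)=T+O(\|a\|),\qquad\nabla\ell(a)=O(\|a\|),$$

where $T$ has range $U$. From here on, $j$ is large.

Let $\mathcal B=\{(a,z):\|a\|\le Kr,\ \|z\|\le Kt\}$. On $2\mathcal B$ we have $\nu(\gamma(a)+z)\le Ct$. By (7), $\psi$ is therefore $Cr$-Lipschitz in $a$ and $C$-Lipschitz in $z$ on $2\mathcal B$. The same holds with $t$ and $r$ replaced by $t/\eta$ and $r/\sqrt\eta$. Consequently $\chi_j$ is $C$-Lipschitz on $2\mathcal B$ in the variables $(a/r,z/t)$, and

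$$|\eta\psi(a,z/\eta)-\eta\psi(0,z/\eta)|\le C\sqrt\eta\,t=Ct/j\quad\text{on }\mathcal B. \tag{16}$$

Let $\chi^*=\max_{\mathcal B}|\chi_j|\le C$. Suppose that $\chi^*$ exceeds a sufficiently large constant times $\zeta_j$. Then $|\chi_j|\ge\chi^*/2$ on a product of two balls inside $2\mathcal B$, with radii $\chi^*r/C$ and $\chi^*t/C$, the first being centred at a point of $A_k$. At least half of the first ball lies in $A$, where $\chi_j\ge0$. So $\bar\kappa_j\ge(\chi^*)^{n+1}/C$. In all cases, then,

$$\delta:=\chi^*+1/j\le C\big(\zeta_j+\bar\kappa_j^{1/(n+1)}+1/j\big). \tag{17}$$

By (16), $|\psi(a,z)-\psi(0,z)|\le C\delta t$ on $\mathcal B$. By convexity,

$$\psi(0,z)\le\tfrac12\psi(0,2z)\le\eta\psi(0,z/\eta)\le\psi(0,z)+\delta t.$$

Thus, whenever $(a,2z)$ and $(a',2z)$ lie in $\mathcal B$,

$$|\psi(a',z)-\psi(a,z)|+|\psi(a,0)|+|\psi(a,2z)-2\psi(a,z)|\le C\delta t. \tag{18}$$

*Step 5: the identity.* Let $\nu(y)\le t$ and $s\in\partial f(y)$. Put $a=\pi y$ and $z=y-\gamma(a)\in V_0$. We have $\|a\|\le2r$ and $\|y-Ta\|=\|y_V-T\pi y_V\|\le3t$. By the choice of $K$, $(2a,2z)\in\mathcal B$. The subgradient inequality gives

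$$\psi(a,z)-\psi(a,0)\le s^Tz\le\psi(a,2z)-\psi(a,z),$$

so (18) yields

$$f(y)=\ell(a)+s^Tz+O(\delta t). \tag{19}$$

For $|\theta|\le1$, the subgradient inequality and (18) also give

$$C\delta t\ge\psi((1+\theta)a,z)-\psi(a,z)\ge\theta\big(s^T\nabla\gamma(a)a-\nabla\ell(a)a\big)-C\theta^2t .$$

Taking $\theta=\pm\min\{1,\sqrt\delta\}$, we get $\nabla\ell(a)a=s^T\nabla\gamma(a)a+O(\sqrt\delta\,t)$. By the definition of $\omega_j$,

$$\nabla\gamma(a)a=2\gamma(a)-Ta+O(\omega_jt),\qquad\nabla\ell(a)a=2\ell(a)+O(\omega_jt).$$

Substituting into (19) gives

$$f(y)=s^Ty-\tfrac12s^TTa+O\big((\sqrt\delta+\omega_j)t\big).$$

Finally, $Ta=y_U+T\pi y_V$, and $|s^TT\pi y_V|\le Crt$ by (7). Hence $\beta_j\le C(\sqrt\delta+\omega_j+e^{-j/2})$. Together with (13)–(15) and (17), this proves (12). □

## 4. A superlinearly convergent cutting-plane method

Until the corollaries, we write $f$ for the function being minimized. At any moment, the *best point* is a queried point of least value, $f_{\rm best}$ is that value, and $\hat f$ is the maximum of all linearizations returned so far. For $0<\delta\le1$, let $\Omega(\delta)$ be a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points.

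The method calls the oracle at $0$ and then runs stages $i=1,2,\dots$. With $d=(n+1)(n+2)/2$ and $q=2n+2$, stage $i$ uses

$$t_i=e^{-i^2},\quad R=\log(i+2),\quad\rho=R^{n+2},\quad\lambda=i^{-1/(2q)},\quad k_i=\left\lceil\frac{7dq\,i}{\log(i+1)}\right\rceil$$

and three procedures.

**PROBE$(x,t)$.** Call the oracle at $x+Rt\omega$ for each $\omega\in\Omega(1/R)$, obtaining subgradients $s_\omega$. Put

$$S=t\Big(tI+\sum_\omega s_\omega s_\omega^T\Big)^{-1/2}.$$

Then call the oracle at $x+\rho S\omega$ for each $\omega\in\Omega(\rho^{-3})$. Return $S$.

**EULER$(x,t,S)$.** Start with the $d$-dimensional convex body $\mathcal P=\mathcal P_0$ of triples $\theta=(\Lambda,b,v)$, with $\Lambda$ symmetric, such that

$$\tfrac12I\preceq\Lambda\preceq I,\quad\|S^{-1}\Lambda S\|\le\rho,\quad\|S^{-1}b\|\le\rho,\quad f(x)-t\le v\le f(x).$$

Repeat the following $k_i$ times, stopping early if $\mathcal P$ is empty. Choose $\bar\theta=(\bar\Lambda,\bar b,\bar v)\in\mathcal P$ with least $\bar v$. Call the oracle at $y=x+\bar\Lambda^{-1}\bar b$, obtaining $f(y)$ and $s$. Intersect $\mathcal P$ with the slab

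$$|E(\theta)|\le\lambda(f(y)-\bar v),\qquad E(\theta):=f(y)-v-s^T(\Lambda(y-x)-b). \tag{20}$$

**CUT$(t)$.** Let $X$ be the ball of radius $i$ about $0$. While $f_{\rm best}-\min_X\hat f>t$, call the oracle at the $y$-component of the centroid of

$$Z=\{(y,z)\in X\times\mathbb R:\ \hat f(y)\le z\le f_{\rm best}+t/(2n+4)\}.$$

**Stage $i$** has four steps.

1. Let $x$ be the best point and let $S=$ PROBE$(x,t_i)$.
2. Run EULER$(x,t_i,S)$.
3. Let $x'$ be the new best point and run PROBE$(x',t_{i+1})$.
4. Run CUT$(t_{i+1})$.

Step 2 attempts a large gain in accuracy. Step 3 collects the cuts needed to confirm it. Step 4, a version of the classical centre-of-gravity method (see [18]), confirms the gain or makes up for its absence.

**Lemma 4.** *For every convex $f$, each call in CUT multiplies the volume of $Z$ by at most $1-1/(2n+4)$, and CUT terminates.*

*Proof.* Let $(\bar y,\bar z)$ be the centroid of $Z$, and let $H>t$ be the height of $Z$. If $f(\bar y)\ge\bar z$, the new set lies in a halfspace whose boundary contains the centroid. Such a halfspace contains at most the fraction $1-1/e$ of the volume [8].

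Suppose $f(\bar y)<\bar z$. The centroid of a convex body in $\mathbb R^{n+1}$ lies at least $H/(n+2)$ below its top, so the top is lowered by at least $H/(2n+4)$. The horizontal sections of $Z$ increase with $z$. Hence at least the fraction $1/(2n+4)$ is removed.

While the loop runs, the slopes of $\hat f$ stay bounded and $H>t$. The volume therefore stays bounded away from zero, and the loop ends. □

For the next two lemmas, assume that (6) holds with $c=0$ at the minimizer $x^*$. Put

$$\Delta(y)=f(y)-f(x^*),\qquad D_t=\sqrt t\,P_U+tP_V,\qquad\alpha=1+\dim V+\tfrac12\dim U.$$

Constants may depend on $f$ and $n$, but not on $i$. Every fixed power of $R$ is $o(i)$. If $y=x^*+D_tw$ with $\|w\|\le K$ and $1\le K\le(32t)^{-1/2}$, then by (7)

$$t(\|w\|-1)\le\nu(y-x^*)\le2K^2t,\qquad\|D_ts\|\le CKt\quad\text{for }s\in\partial f(y). \tag{21}$$

**Lemma 5.** *Let $i$ be large, let $t\in\{t_i,t_{i+1}\}$, and let $x$ be a queried point with $\Delta(x)\le t$. Then PROBE$(x,t)$ returns $S$ with*

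$$\|S^{-1}D_t\|\le R^{n+1},\qquad\|D_t^{-1}S\|\le R. \tag{22}$$

*From then on, the set $\{(y,z):\hat f(y)\le z\le f(x)+t\}$ has volume at most $i\,t^\alpha$.*

*Proof.* By (6) and convexity, $\nu(x-x^*)\le Lt$. Hence $\nu(x+Rt\omega-x^*)\le2Rt$, and (7) gives $\|s_\omega\|\le C$ and $\|(s_\omega)_U\|\le C\sqrt{Rt}$. We have

$$\|S^{-1}D_tw\|^2=t^{-1}\|D_tw\|^2+t^{-2}\sum_\omega(s_\omega^TD_tw)^2 .$$

This is at most $CR^{n+1}\|w\|^2$, which proves the first bound.

Suppose that $\|S^{-1}D_tw\|=1$. Then $\|w_U\|\le1$, and so $|s_\omega^Tw_V|\le C\sqrt R$ for all $\omega$. If $w_V\ne0$, choose $\omega$ within $1/R$ of $w_V/\|w_V\|$. By (6),

$$s_\omega^T\omega\ge\frac{f(x+Rt\omega)-f(x)}{Rt}\ge\frac1L-\frac CR .$$

Thus $s_\omega^Tw_V\ge\|w_V\|/(2L)$. So $\|w\|\le C\sqrt R\le R$, which proves the second bound.

Let $\mathcal E=\{x+\rho Sw:\|w\|\le1\}$. By (22), its boundary points $y$ satisfy

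$$R-C\le\|D_t^{-1}(y-x^*)\|\le2\rho R.$$

Hence $\Delta(y)\ge4t$ on the boundary. Each boundary point $y$ has a nearby queried boundary point $y'$ whose subgradient $s$ satisfies

$$|s^T(y-y')|\le C\rho Rt\cdot\rho R\cdot\rho^{-3}\le t,$$

by (21) and (22). So $\hat f\ge f(x^*)+3t>f(x)+t$ on the boundary of $\mathcal E$. By convexity the same strict bound holds outside $\mathcal E$.

On $\mathcal E$, the linearization at $x$ gives $\hat f\ge f(x)-C\rho Rt$. The volume in question is therefore at most $C(\rho R)^{n+1}t\det D_t\le i\,t^\alpha$. □

Call stage $i$ *good* if $2eL\beta_j\le\lambda$ for all $j$ with $(i-1)^2\le j\le(i+2)^2$.

**Lemma 6.** *If stage $i$ is good, $i$ is large and $\Delta(x)\le t_i$, then Step 2 queries a point with $\Delta\le t_{i+1}$.*

*Proof.* Write $t=t_i$ and $\theta^*=(\Lambda^*,\Lambda^*(x^*-x),f(x^*))$. Since $\Lambda^*$ commutes with $D_t$, (22) shows that $\theta^*\in\mathcal P_0$. Suppose that every query $y$ of Step 2 has $\Delta(y)>t_{i+1}$.

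The matrix $S^{-1}\bar\Lambda S$ has norm at most $\rho$ and determinant at least $2^{-n}$. So its inverse has norm at most $2^n\rho^{n-1}$, and $\|S^{-1}(y-x)\|\le(2\rho)^n$. By (21) and (22), both $\nu(y-x^*)/t$ and $\|Ss\|/t$ are bounded by a fixed power of $R$. For large $i$ this gives

$$\nu(y-x^*)\le it,\qquad|E(\theta)-E(\theta^*)|\le it\quad\text{for all }\theta\in\mathcal P_0. \tag{23}$$

Also $\nu(y-x^*)>t_{i+1}/L$. The integer $j$ with $e^{-j-1}<\nu(y-x^*)\le e^{-j}$ thus lies between $(i-1)^2$ and $(i+2)^2$. By (9) and (6),

$$|E(\theta^*)|\le eL\beta_j\Delta(y)\le\lambda\Delta(y)/2. \tag{24}$$

We claim that $\mathcal P$ always contains $\mathcal P'=\theta^*+e^{-3i}(\mathcal P_0-\theta^*)$. Suppose this is true before a query. Then $\bar v\le f(x^*)$ by the choice of $\bar\theta$. For $\theta\in\mathcal P'$, (23) and (24) give

$$|E(\theta)|\le\lambda\Delta(y)/2+ie^{-3i}t\le\lambda\Delta(y)\le\lambda(f(y)-\bar v).$$

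So $\mathcal P'$ lies in the slab (20), and the claim follows by induction.

Next, $E(\bar\theta)=f(y)-\bar v>0$, while $E(\theta^*)$ is at most half of this number. Thus the width of the slab is at most $4\lambda$ times the width of $\mathcal P$ in the same direction. The volume of a $d$-dimensional convex body is at least $1/d$ times its width times the area of any section perpendicular to that direction. Hence each query multiplies the volume of $\mathcal P$ by at most $4d\lambda$. It follows that

$$(4d\lambda)^{k_i}\ge e^{-3di}.$$

But $k_i\log(1/(4d\lambda))=(3.5+o(1))\,di$, a contradiction for large $i$. □

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy (6) and (12) with $c=0$. Then, whichever subgradients the oracle returns, the method satisfies*

$$\limsup_{\varepsilon\to0}\ N(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\le7(n+1)^2(n+2). \tag{25}$$

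*Proof.* For large $i$, the ball $X$ contains the unit ball about $x^*$. The stopping rule of CUT then ensures that stage $i$ ends with $f_{\rm best}-f(x^*)\le t_{i+1}$. So accuracy $\varepsilon$ is reached by stage $J=\lceil\sqrt{\log(1/\varepsilon)}\rceil$ when $\varepsilon$ is small. Also, Lemma 5 applies to Step 1 of every late stage. We count the calls in stages $1,\dots,J$.

Steps 1 and 3 use $J(\log J)^{O(1)}$ calls. Step 2 uses at most

$$\sum_{i\le J}k_i=(7dq+o(1))\frac{J^2}{2\log J}=(7dq+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

During Step 4 of a late stage, $Z$ contains the part of the epigraph of $f$ below the level $f(x^*)+t_{i+1}/(2n+4)$. By (6), its volume is at least $t_{i+1}^\alpha/C$. Its initial volume is at most $i\,t_i^\alpha$ by Lemma 5. So Step 4 uses $O(i)$ calls by Lemma 4. In a late good stage, Lemma 6 lets us apply Lemma 5 to Step 3. The initial volume is then at most $i\,t_{i+1}^\alpha$, and Step 4 uses $O(\log i)$ calls.

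If stage $i$ is not good, then $\beta_j^q\ge i^{-1/2}/C$ for some $j$ in $[(i-1)^2,(i+2)^2]$. Each $j$ belongs to at most four of these intervals. By (12), only $O(\sqrt J\log J)$ of the first $J$ stages are not good. Step 4 therefore uses $O(J^{3/2}\log J)$ calls in all. Since $dq=(n+1)^2(n+2)$, (25) follows. □

By (25), the best error after $k$ calls is at most $k^{-k/(7(n+2)^3)}$ for large $k$. By (6), the best points converge R-superlinearly as well.

**Corollary 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Outside a null set of tilts, the method applied to $f_c$ satisfies (25) whenever $c=G(u)$ and RC holds at $u$. If RC holds almost everywhere, in particular for the functions in Lemma 1(b), then (25) holds for almost every $c$ for which (1) has a solution.*

*Proof.* Combine Lemma 2 with Theorems 1 and 2. For the second statement, note that the Lipschitz map $G$ sends null sets to null sets. □

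**Corollary 2.** *If $f:\mathbb R^n\to\mathbb R$ is convex and $f(y)\ge f(x^*)+\mu\|y-x^*\|$ for some $\mu>0$ and all $y$, then the method applied to $f$ satisfies (25).*

*Proof.* Here (6) holds with $U=\{0\}$, so Theorem 1 applies without exception. □

## 5. Lower bounds

In this section a method is any Borel measurable rule for choosing the next query from the earlier answers. It may be randomized, and it may know $c$.

**Theorem 3.** *For every $n$ and every method, the following statements hold with probability one over the method's random choices.*

*(a) There are a convex function $f$, with a sharp minimum and with RC holding almost everywhere, and an oracle for it, such that*

$$\liminf_{\varepsilon\to0}\ N(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\ge n$$

*for $c=0$ and for almost every $c$ with $\|c\|_1\le\frac12$.*

*(b) There is a continuously differentiable convex function $f$ such that, for almost every $c$ with $\|c\|_1\le\frac12$, problem (1) has a solution and*

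$$\liminf_{\varepsilon\to0}\ \frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1{10}.$$

*The functions do not depend on the random choices.*

*Proof.* We choose $f$ at random. By Fubini's theorem, it suffices to prove each bound almost surely for fixed $c$ and fixed random choices of the method. We use the following consequence of the strong law for bounded martingale differences. If the $j$-th of a sequence of adapted events has conditional probability at most $\pi_j$, then almost surely at most $\sum_{j<J}\pi_j+o(J)$ of the first $J$ occur.

(a) For $j\ge0$ put

$$\mu_j=1+\frac1{\log(j+3)},\quad a_j=\mu_j-\mu_{j+1},\quad r_0=1,\quad r_{j+1}=\frac{a_jr_j}{8\log(j+3)} .$$

Then $\log(1/r_j)=(1+o(1))\,j\log j$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]^n$. Starting from $x_0=0$ and $v_0=0$, set

$$x_{j+1}=x_j+\tfrac18a_jr_j\xi_{j+1},\qquad v_{j+1}=v_j+\tfrac12a_jr_j,$$

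$$g_j(y)=v_j+\mu_j\|y-x_j\|_\infty,\qquad f=\sup_jg_j.$$

The cubes $B_j=\{y:\|y-x_j\|_\infty\le r_j\}$ satisfy $B_{j+1}\subseteq\{y:\|y-x_j\|_\infty\le r_j/4\}$, and they shrink to a point $x^*$. Moreover,

$$\left|g_{j+1}(y)-g_j(y)-a_j\big(r_j/2-\|y-x_j\|_\infty\big)\right|\le a_jr_j/4 .$$

So $g_{j+1}<g_j$ outside $B_j$, and $g_{j+1}\ge g_j$ on $B_{j+1}$. It follows that $f=\max_{l\le j}g_l$ outside $B_j$, that $f(x^*)=\lim v_j$, and that $f(y)\ge f(x^*)+\|y-x^*\|_\infty$.

Away from $x^*$ the function $f$ is locally polyhedral, and $\dim\partial f(x^*)=n$. Hence RC holds wherever $p$ is differentiable. The oracle for $f$ returns the gradient of the first active affine piece, ordered by level and then by coordinate, and it returns $0$ at $x^*$.

Let $m_j$ be the index of the first query in $B_j$, possibly $\infty$. This index and that query are determined by $\xi_1,\dots,\xi_j$, which we now fix. The answer to a query $y\notin B_{j+1}$ is determined by the first coordinate attaining $\|y-x_{j+1}\|_\infty$, together with that coordinate of $\xi_{j+1}$.

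Fix $l<n$ and a sequence of $l$ coordinate indices. Simulate the $l$ answers from query $m_j$ on as if these were the attaining coordinates. The simulated query $m_j+l$ is independent of at least one coordinate of $\xi_{j+1}$. It therefore lies in $B_{j+1}$ with probability at most $1/\log(j+3)$. Summing over $l$ and over the sequences, the conditional probability that $m_{j+1}<m_j+n$ is at most $n^n/\log(j+3)$. Hence $\liminf m_j/j\ge n$ almost surely.

If $\|c\|_1\le\frac12$, then $f_c-\min f_c>r_j/4$ outside $B_j$. So $N(\varepsilon)\ge m_j$ for $\varepsilon\le r_j/4$, which proves (a).

(b) We construct a random Cantor set from the level-0 interval $[0,1]$. An interval of level $j$ has length $r_j=32^{-j}$. If its centre is $z$, its two children have centres $z\pm\xi r_j$. The offsets $\xi$ are uniform on $[\frac18,\frac38]$ and independent for different parents. Let $\mu$ be the measure that gives mass $2^{-j}$ to each interval of level $j$, and put

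$$g(y)=\int|y-z|\,d\mu(z),\qquad f(x)=g(x_1)+\tfrac12\sum_{l\ge2}x_l^2 .$$

Since $\mu$ has no atoms, $f$ is continuously differentiable. On the intervals of level $j$, the derivative $g'$ ranges over the successive dyadic subintervals of $[-1,1]$ of length $2^{1-j}$.

Fix a non-dyadic $c_1\in(-1,1)$. Let $X_j$ be the interval of level $j$ on which $g'$ takes the value $c_1$, and fix the offsets of all intervals other than the $X_j$. By symmetry, the barycentre of $\mu$ on $X_j$ is the centre of $X_j$. So $X_j$, and the restriction of $g$ to its complement, are determined by the offsets of $X_0,\dots,X_{j-1}$. The same is true of the first query whose first coordinate lies in $X_j$, and of its index $m_j$. That coordinate lies in $X_{j+1}$ with conditional probability at most $r_{j+1}/(r_j/4)=\frac18$. Hence $\liminf m_j/j\ge\frac78$ almost surely.

By the Borel-Cantelli lemma, for almost every $c_1$ and all large $j$, the distance from $c_1$ to the endpoints of $g'(X_j)$ exceeds $4^{1-j}$. Then $|g'-c_1|>4^{-j}$ on the leftmost and rightmost descendants of $X_j$ of level $2j$. So

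$$f_c(x)-\min f_c>4^{-j}32^{-2j}=2^{-12j}\quad\text{whenever }x_1\notin X_j .$$

Thus $N(2^{-12j})\ge m_j$. Since $7/(96\log2)>1/10$, (b) follows. □

## 6. Conclusions

The rank count in the Jacobian formula of [15] is by itself enough for superlinear minimization from values and subgradients, at almost every tilt for which a minimizer exists. For convex functions that satisfy it almost everywhere, the complexity at almost every such tilt is of exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in fixed dimension. The best constant lies between $n$ and $7(n+1)^2(n+2)$, and we have not determined its growth in $n$.

Theorem 3(b) shows that the conclusion fails for the class of all convex functions. It does not show that RC is necessary for each individual function. The accuracy at which (25) takes effect depends on $f$ and $c$, and the nets in PROBE have size exponential in $n$. A practical method based on the slabs (20) remains to be developed.
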